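# Block-Newton primal–dual methods with squared convergence rates

Claude

*Autonomous unpublished manuscript*

We square the convergence rates of first-order primal–dual methods on convex problems posed on a planar pixel grid. With $\widetilde O(N)$ arithmetic operations per pixel, the cost of $N$ ordinary iterations up to logarithms, the mixed rate $O(1/N^2)+O(1/N)$ of spatially adapted acceleration becomes $O(1/N^4)+O(1/N^2)$. In particular, TGV denoising and TV deblurring attain $O(1/N^2)$ without strong convexity, and isotropic TV denoising attains $O(1/N^4)$, uniformly in the image size. These exponents use fast matrix multiplication. With classical matrix multiplication they are $5/3$ and $10/3$. The main step is a general theorem: under a suitably decreasing barrier parameter, each blockwise proximal step of the Chambolle–Pock method can be replaced by two Newton steps on average. We also prove that no method with a bounded stencil improves on $O(1/N)$ for TGV denoising, or on $O(1/N^2)$ for TV denoising.

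## 1. Introduction

Many variational models for an image with $n$ pixels take the form

$$\min_x\ P(x):=\sum_{j}G_j(x_j)+\sum_j F_j(x)+\frac12\|Ax-f\|^2. \tag{P}$$

Here $G_j$ is convex with a factor of strong convexity $\gamma_j\ge0$, the convex function $F_j$ depends only on the pixels near $j$, and $A$ is a linear operator that need not be local. Total variation (TV, [1]) and total generalised variation (TGV, [2]) regularisation both fit this form. We ask how much work per pixel is needed to reach $P(x)-\min P\le n\varepsilon$, uniformly in $n$.

The Chambolle–Pock method, or PDHGM [3], has the rate $O(1/N)$, which can be improved to $O(1/N^2)$ if the $\gamma_j$ are bounded away from zero. For TGV denoising, deblurring and inpainting they are not. Valkonen and Pock [4] asked whether the strongly convex part of such a problem can nevertheless converge at an accelerated rate. They obtained a mixed rate $O(1/N^2)+O(1/N)$, comparable to that of [5], and Valkonen [6] extended it to blockwise and pixelwise step lengths.

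The slow term has remained. Black-box methods cannot remove it [7]. Sliding and multi-rate methods [8–10] save evaluations of $A$ or of individual blocks, but do not improve the order of the number of sweeps over a non-smooth regulariser. Laplacian preconditioning [11, 12] improves the dependence on the scale of the problem rather than the power of $\varepsilon$. Primal–dual multigrid has recently been developed in [13], and graph cuts [14] treat anisotropic TV. For the isotropic and higher-order models, we know of no earlier published bound on the work per pixel that is uniform in $n$ and has a better power of $\varepsilon$ than the PDHGM.

Interior-point methods use the planarity of the grid through nested dissection [15], but their work per pixel grows with $n$. For planar linear programs, the method of Dong, Goranci, Li, Sachdeva and Ye [16] needs $\widetilde O(\sqrt n)$ operations per pixel. Domain decomposition [17–19] suggests applying such a solver on tiles of side $\ell$. This can divide the number of outer iterations by $\ell$. However, each tile solve then costs about $\ell$ operations per pixel, and nothing is gained. Other combinations of splitting and barriers appear in [20–23]. In particular, [20] asks whether the two can be merged into an effective algorithm.

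We show in Section 2 that the outer and inner iteration counts can be made to *add* instead of multiply. The standard estimate for successive PDHGM iterates contains a monotonicity term that is usually discarded. This term pays for all the Newton steps needed to follow the proximal points. In Section 3 we split (P) into overlapping tiles with a pixelwise adapted coupling. In Section 4 we solve the Newton systems, using linear algebra adapted from [16], and derive the main result, Theorem 4.1. Table 1 lists its consequences. In Section 5 we treat the example problems of [6], and show that on TGV denoising the $O(1/N)$ term cannot be removed by any local choice of step lengths.

**Table 1:** Work per pixel for the error $n\varepsilon$, omitting logarithms. The regularisation parameters and the range of the image are fixed.

| Problem | PDHGM | This work | This work, classical matrix products |
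|---|---|---|---|
| TGV denoising, TV deblurring, TV inpainting | $\varepsilon^{-1}$ | $\varepsilon^{-1/2}$ | $\varepsilon^{-3/5}$ |
| TV denoising | $\varepsilon^{-1/2}$ | $\varepsilon^{-1/4}$ | $\varepsilon^{-3/10}$ |
| Huber-TV denoising, condition number $\varkappa$ | $\varkappa^{1/2}$ | $\varkappa^{1/4}$ | $\varkappa^{3/10}$ |

Our methods are deterministic. Work means the number of exact arithmetic operations, comparisons and square roots.

## 2. A general method with Newton steps as proximal steps

### 2.1. Background

Let $Z$ be a finite-dimensional compact convex set with non-empty interior, and let $b$ be a $\nu$-self-concordant barrier for $Z$, with $\nu\ge1$. For $z\in\operatorname{int}Z$, the Hessian $H(z):=\nabla^2b(z)$ is positive definite. We write $\|d\|_T^2:=\langle Td,d\rangle$, as well as

$$\|d\|_z:=\|d\|_{H(z)}\quad\text{and}\quad\|p\|_z^*:=\|p\|_{H(z)^{-1}}.$$

We use the following facts from [24, Chapter 4]. Barriers may be added and composed with linear maps, and their parameters add. The gradient satisfies

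$$\|\nabla b(z)\|_z^*\le\sqrt\nu. \tag{2.1}$$

If $l:=\|d\|_z<1$, then by [24, Theorems 4.1.5 and 4.1.6] we have $z+d\in\operatorname{int}Z$ and

$$(1-l)^2H(z)\le H(z+d)\le(1-l)^{-2}H(z). \tag{2.2}$$

Integration of (2.2) gives

$$\|\nabla b(z+d)-\nabla b(z)-H(z)d\|_z^*\le l^2/(1-l). \tag{2.3}$$

Finally, suppose $\|p-\nabla b(z)\|_z^*\le\rho<1$. Then [24, Theorem 4.2.7], applied to the objective $-p$, gives $\langle p,z'-z\rangle\le\nu+(\rho+\sqrt\nu)\rho/(1-\rho)$ for all $z'\in Z$. In particular,

$$\|p-\nabla b(z)\|_z^*\le1/4\quad\Longrightarrow\quad\langle p,z'-z\rangle\le2\nu,\quad(z'\in Z). \tag{2.4}$$

### 2.2. Tracking a proximal point

A proximal step with a barrier solves an equation $\nabla b(z)+Qz=\text{const}$, where $Q\ge0$ is symmetric. We will keep a pair $(z,p)$ for which $p+Qz$ equals the right-hand side exactly, while $p$ only approximates $\nabla b(z)$. Algorithm 1 updates this pair when the right-hand side changes by a vector $g$.

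As in proximal path-following [25], we measure steps only in the norm of the barrier. This matters, because they will be long in the norm of $Q$. Throughout, we fix $\lambda:=1/200$.

---

**Algorithm 1** $\operatorname{Track}(z,p,Q,g)$

Set $\bar s:=1$. Repeat the following until $\bar s=0$, and then return $(z,p)$.

1. Choose a symmetric matrix $W$ with
$$0.95\,H(z)\le W\le1.05\,H(z), \tag{C-W}$$
and define $d(s):=(W+Q)^{-1}(p-\nabla b(z)+sg)$.
2. If $\|d(\bar s)\|_z\le\lambda$, set $s:=\bar s$. Otherwise find $s_*\in(0,\bar s)$ with $\|d(s_*)\|_z=\lambda$, and set $s:=s_*/2$.
3. Replace $(z,p,\bar s)$ by $\big(z+d(s),\ \nabla b(z)+Wd(s),\ \bar s-s\big)$.

---

We call one pass through the loop a *Newton step*, and $\|d(s)\|_z$ its *length*. A Newton step requires two linear solves and at most one scalar quadratic equation.

**Lemma 2.1.** *Suppose $\rho:=\|p-\nabla b(z)\|_z^*\le\lambda/8$. Then Algorithm 1 terminates. Each step has length at most $\lambda$, and each step but the last has length at least $0.43\lambda$. If $(z',p')$ is the output and $\Lambda$ is the sum of the lengths, then*

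$$p'+Qz'=p+Qz+g, \tag{2.5}$$

$$\|p'-\nabla b(z')\|_{z'}^*\le\min\{\lambda,\Lambda\}/16, \tag{2.6}$$

$$\langle p'-p,z'-z\rangle\ge\Lambda^2/40-\rho^2/3. \tag{2.7}$$

*Proof.* Consider one step whose initial residual $e:=p-\nabla b(z)$ satisfies $\|e\|_z^*\le\lambda/8$. From $0.95\|d(0)\|_z^2\le\langle e,d(0)\rangle$ we get $\|d(0)\|_z\le0.14\lambda$. Hence $s_*$ exists whenever it is needed. In that case the step is $(d(0)+d(s_*))/2$, whose length lies in $[0.43\lambda,\lambda]$.

Let $d$ be the step taken, $l\le\lambda$ its length, and $p^+:=\nabla b(z)+Wd$. By (C-W), (2.2) and (2.3),

$$\|p^+-\nabla b(z+d)\|_{z+d}^*\le\frac1{1-l}\Big(0.05\,l+\frac{l^2}{1-l}\Big)\le\frac l{16}.$$

The assumption on the residual therefore persists, and (2.6) holds on termination.

Now number the steps by $j$, with fractions $s_j$, increments $d_j$ and $\Delta p_j$, lengths $l_j$, and initial residual norms $\rho_j\le\lambda/8$. Since $p^+-p=Wd-e$, we have

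$$\Delta p_j+Qd_j=s_jg\quad\text{and}\quad\langle\Delta p_j,d_j\rangle\ge0.95\,l_j^2-\rho_jl_j. \tag{2.8}$$

The last expression is always at least $-0.01\lambda^2$. On a non-final step it is at least $0.12\lambda^2$, and then (2.8) gives $0.12\lambda^2\le s_j\|g\|\operatorname{diam}Z$. So the algorithm stops after some number $k$ of steps, with $\sum_js_j=1$. Summing the identities in (2.8) gives (2.5).

By the Cauchy–Schwarz inequality, $\|z'-z\|_Q^2\le\sum_j\|d_j\|_Q^2/s_j$. Consequently

$$\langle p'-p,z'-z\rangle=\langle g,z'-z\rangle-\|z'-z\|_Q^2\ge\sum_{j=1}^k\Big(\langle g,d_j\rangle-\frac{\|d_j\|_Q^2}{s_j}\Big)=\sum_{j=1}^k\frac{\langle\Delta p_j,d_j\rangle}{s_j}.$$

If $k=1$, the right-hand side is at least $0.95\Lambda^2-\rho\Lambda\ge\Lambda^2/40-\rho^2/3$. If $k\ge2$, the halving of $s_*$ guarantees $s_k\ge s_{k-1}$. The right-hand side is then at least

$$0.11\lambda^2\sum_{j<k}\frac1{s_j}\ge0.11\lambda^2(k-1)^2\ge\frac{(k\lambda)^2}{40}\ge\frac{\Lambda^2}{40}.$$

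This proves (2.7). □

### 2.3. The block-Newton iteration

For $t=1,\dots,m$, let $Z_t$ be a compact convex set with $0\in\operatorname{int}Z_t$. Let $b_t$ be a $\nu$-self-concordant barrier for $Z_t$ with $\nabla b_t(0)=0$. We consider

$$\min_{z\in Z_1\times\dots\times Z_m}\ J(z):=\langle c,z\rangle+\frac12\|Sz\|^2+\frac12\|KSz-h\|^2. \tag{2.9}$$

Here $S=\operatorname{diag}(S_1,\dots,S_m)$ may be singular, and $K$ couples the blocks arbitrarily, with $\|K\|\le N$ for some $N\ge1$. Take $B_0>0$ such that $|\langle\nabla_tJ(0),z_t\rangle|\le B_0$ for all $t$ and $z_t\in Z_t$. Set

$$\eta:=\min\Big\{\frac2{3N},\frac1{4000\sqrt\nu}\Big\},\qquad\kappa:=\eta\sqrt\nu\le\frac\lambda{20},\qquad\mu_i:=\frac{B_0}\kappa(1+\eta)^{-i}. \tag{2.10}$$

Algorithm 2 is the PDHGM for (2.9) with both step lengths equal to $1/(2N)$. The normal cone of $Z_t$ is replaced by an approximation $q_t$ of $\mu_i\nabla b_t$.

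---

**Algorithm 2** Block-Newton primal–dual method

Set $z^0:=0$, $\xi^0:=0$, $y^0:=-h$, $q^0:=-\nabla J(0)$, and $Q_t:=(1+2N)S_t^*S_t$. For $i=0,1,\dots$:

1. Compute $g^i:=-\big(q^i+c+S^*(\xi^i+K^*y^i)\big)$.
2. For each $t$, using the barrier $b_t$, compute
$$(z_t^{i+1},\ q_t^{i+1}/\mu_i):=\operatorname{Track}\big(z_t^i,\ q_t^i/\mu_i,\ Q_t/\mu_i,\ g_t^i/\mu_i\big).$$
3. Set $\xi^{i+1}:=Sz^{i+1}$ and
$$y^{i+1}:=\frac{2Ny^i+K(2\xi^{i+1}-\xi^i)-h}{2N+1}.$$

---

### 2.4. Estimates on the error and on the Newton steps

**Theorem 2.1.** *For any choice of the matrices $W$ satisfying* (C-W), *and any $I\ge1$,*

$$J(z^I)-\min J\le2m\nu(1+\eta I)\mu_I. \tag{2.11}$$

*The first $I$ iterations make at most $2Im$ Newton steps over all the blocks. The total length of these steps is at most $8Im\eta\sqrt\nu$.*

*Proof.* Let $\rho_{t,i}:=\|q_t^i/\mu_i-\nabla b_t(z_t^i)\|^*_{z_t^i}$, and let $\Lambda_{t,i}$ be the total length of the steps on block $t$ in iteration $i$. The unit ball of the local norm at $0$ lies in $Z_t$, so $\rho_{t,0}\le B_0/\mu_0=\kappa$. If $\rho_{t,i}\le\lambda/8$, then (2.6) and (2.1) give

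$$\rho_{t,i+1}\le(1+\eta)\frac{\min\{\lambda,\Lambda_{t,i}\}}{16}+\eta\sqrt\nu\le\frac{\min\{\lambda,\Lambda_{t,i}\}}{15}+\kappa\le\frac\lambda8. \tag{2.12}$$

Thus Lemma 2.1 applies to every call of Algorithm 1.

We now pass to the proximal point form of the PDHGM [26]. Let $u^i:=(\xi^i,y^i)$, $\Delta^0:=0$, and $\Delta^{i+1}:=u^{i+1}-u^i$. Define

$$L:=\begin{pmatrix}2N\,\mathrm{Id}&-K^*\\-K&2N\,\mathrm{Id}\end{pmatrix}\quad\text{and}\quad r^i=\begin{pmatrix}r_\xi^i\\r_y^i\end{pmatrix}:=\begin{pmatrix}\xi^i+K^*y^i\\y^i-K\xi^i\end{pmatrix}+L\Delta^i.$$

Then $N\,\mathrm{Id}\le L\le3N\,\mathrm{Id}$. We claim that

$$S^*r_\xi^i=-c-q^i\quad\text{and}\quad r_y^i=-h,\quad(i\ge0). \tag{2.13}$$

For $i=0$ this is the initialisation. For later indices, the second identity restates line 3. The first restates (2.5), which reads

$$q^{i+1}+c+S^*\big(\xi^{i+1}+K^*y^i+2N(\xi^{i+1}-\xi^i)\big)=0.$$

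We test the difference $r^{i+1}-r^i$ by $\Delta^{i+1}$. The skew-symmetric terms cancel, so with $V_i:=\frac12\|\Delta^i\|_L^2$ we obtain

$$\begin{aligned}-\langle q^{i+1}-q^i,z^{i+1}-z^i\rangle&=\|\Delta^{i+1}\|^2+\langle L(\Delta^{i+1}-\Delta^i),\Delta^{i+1}\rangle\\&\ge\frac2{3N}V_{i+1}+V_{i+1}-V_i\ \ge\ (1+\eta)V_{i+1}-V_i.\end{aligned}$$

Dividing by $\mu_i$ and using (2.7) on each block yields

$$\frac{V_{i+1}}{\mu_{i+1}}+\sum_t\Big(\frac{\Lambda_{t,i}^2}{40}-\frac{\rho_{t,i}^2}3\Big)\le\frac{V_i}{\mu_i}.$$

By (2.12), $\rho_{t,i}^2\le2\Lambda_{t,i-1}^2/225+2\kappa^2$, where $\Lambda_{t,-1}:=0$. Since $V_0=0$ and $1/40-2/675\ge1/50$, summation gives

$$\frac{V_I}{\mu_I}+\frac1{50}\sum_{i<I}\sum_t\Lambda_{t,i}^2\le Im\kappa^2. \tag{2.14}$$

By the Cauchy–Schwarz inequality, the total length is at most $8Im\kappa\le0.4\,Im\lambda$. There are $Im$ final steps. Every other step has length at least $0.43\lambda$, so there are at most $Im$ of those.

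It remains to prove (2.11). Write $(a,a'):=L\Delta^I$. By (2.13), $K\xi^I-h=y^I+a'$, and hence

$$\nabla J(z^I)=-q^I+S^*(K^*a'-a).$$

For feasible $z$ and $\zeta:=S(z-z^I)$, it follows that

$$\begin{aligned}J(z)-J(z^I)&=-\langle q^I,z-z^I\rangle+\langle a',K\zeta\rangle-\langle a,\zeta\rangle+\tfrac12\|\zeta\|^2+\tfrac12\|K\zeta\|^2\\&\ge-2m\nu\mu_I-\tfrac12\|L\Delta^I\|^2.\end{aligned}$$

Here we applied (2.4) to each $q_t^I/\mu_I$. Finally, (2.14) and $3N\eta\le2$ give

$$\tfrac12\|L\Delta^I\|^2\le3NV_I\le3NIm\eta^2\nu\mu_I\le2\eta Im\nu\mu_I.\qquad\square$$

**Remark 2.1.** The right-hand side of (2.11) is at most $4m\nu\mu_0e^{-\eta I/3}$. The error $\delta$ therefore costs $O\big((N+\sqrt\nu)\log(2+m\nu\mu_0/\delta)\big)$ Newton steps per block on average. Solving each proximal problem afresh would give the product $N\sqrt\nu$. Note also that $\nu$ is the barrier parameter of a single block.

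## 3. Block-Newton methods on overlapping tiles

### 3.1. Structure of $G$ and $F$

Let $\Omega:=(\mathbb Z/n_1\mathbb Z)^2$ and $n:=n_1^2$. We denote by $\mathcal N(j)$ the set of pixels within $\ell^\infty$-distance $r$ of $j$. Each $x_j$ lies in $\mathbb R^{d_0}$. We assume

$$G_j=g_j+\frac{\gamma_j}2\|\cdot\|^2,\qquad F_j\text{ is finite, convex, and depends only on }(x_k)_{k\in\mathcal N(j)}. \tag{S-GF}$$

Non-periodic boundary conditions are included, since $F_j$ need not use all of $\mathcal N(j)$. Vector operations in the data space are counted in the cost of applying $A$.

**Definition 3.1.** A function $g$ is *representable* if

$$g(x)=c_0+\min\{\langle c,(x,\tau)\rangle\mid(x,\tau)\in Z\},\qquad(\min\emptyset:=\infty),$$

where $Z$ is compact and convex, $0\in\operatorname{int}Z$, and $Z$ has a self-concordant barrier $b$ with $\nabla b(0)=0$.

**Assumption 3.1.** Each $g_j$ is representable, and each $F_j$ agrees with a representable function on $\prod_{k\in\mathcal N(j)}\operatorname{dom}g_k$. The dimensions of the sets $Z$, the barrier parameters, and the costs of evaluating $\nabla b$ and $\nabla^2b$ are bounded by a constant.

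From now on, $C$ and the implied constants depend only on this constant and on $r$, unless stated otherwise. We let $B\ge2$ bound the norms of the vectors $c$, of the elements of the sets $Z$, and of the pixels $(A^*f)_j$. It will enter the work only through $\log B$.

**Example 3.1.** Let $T$ be a matrix. On the ball $\|x\|\le R$, the function $\|Tx\|$ is the least value of $\tau_0+\tau$ subject to $\|Tx\|\le\tau_0+\tau$ and $\tau\le\tau_0$, where $\tau_0:=1+R\|T\|$. A suitable barrier is

$$-\log(R^2-\|x\|^2)-\log\big((\tau_0+\tau)^2-\|Tx\|^2\big)-2\log(\tau_0-\tau).$$

For $\|Tx\|^2$, we take $\tau_0:=1+R^2\|T\|^2$ and replace the last two terms by $-\log(\tau_0+\tau-\|Tx\|^2)-\log(\tau_0-\tau)$. The first term alone represents the indicator function of the ball.

Representability is preserved by non-negative combinations, linear perturbations and partial minimisation. This covers isotropic TV, TGV, and their Huber versions.

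### 3.2. Structure of the tiles

Given a tile size $\ell\ge1$, let $m_1:=\max\{1,\lfloor n_1/\ell\rfloor\}$ and $\ell_0:=n_1/m_1\in[1,2\ell)$. We index the tiles by $t\in(\mathbb Z/m_1\mathbb Z)^2$, so their number is $m=n/\ell_0^2$.

Let $\varphi(s):=(1-|s|)^2(1+2|s|)$ for $|s|\le1$, and $\varphi(s):=0$ otherwise. The integer translates of $\varphi$ sum to one, and $\sqrt\varphi$ is $\sqrt3$-Lipschitz. We set

$$\theta_t(j):=\prod_{e=1}^2\ \sum_{k\equiv t_e\ (\mathrm{mod}\ m_1)}\varphi(j_e/\ell_0-k),\qquad\bar\theta_t(j):=\frac1{\#\mathcal N(j)}\sum_{k\in\mathcal N(j)}\theta_t(k).$$

Both families are partitions of unity. The tile $\Omega_t:=\{j\mid\bar\theta_t(j)>0\}$ lies in a square of side $O(\ell_0)$, and each pixel lies in at most $C$ tiles. If $\theta_t(k)>0$, then $\mathcal N(k)\subset\Omega_t$.

As in the IMS localisation formula [27], we use the regularity of the square roots. If $m_1=1$, then $\theta_t\equiv1$. Otherwise $\ell_0\ge\ell$, and the translates in each sum have disjoint interiors of support. In both cases $\sqrt{\theta_t}$ is $(2\sqrt3/\ell)$-Lipschitz.

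For $k\in\mathcal N(j)$, it follows that $|\theta_t(k)^{1/2}-\bar\theta_t(j)^{1/2}|\le C/\ell$. Also $\theta_t(k)\le C\bar\theta_t(j)$. Therefore

$$|\theta_t(k)-\bar\theta_t(j)|\le\frac C\ell\,\bar\theta_t(j)^{1/2},\quad(k\in\mathcal N(j)). \tag{3.1}$$

### 3.3. The lifted problem and its penalty bound

We give each tile its own copy $x^t=(x_j^t)_{j\in\Omega_t}$ of the image, and write $\mathbf x=(x^t)_t$. The pixelwise mean and variance of the copies are

$$\bar x_j:=\sum_t\bar\theta_t(j)x_j^t\quad\text{and}\quad\sigma_j^2:=\sum_t\bar\theta_t(j)\|x_j^t-\bar x_j\|^2.$$

Terms of weight zero are always omitted. We choose pixelwise parameters $\Gamma_j>0$ satisfying

$$\Gamma_j\ge\max\{\gamma_j,\ \|A\|^2/N^2\}, \tag{C-$\Gamma$}$$

and define

$$\mathbf P(\mathbf x):=\sum_{t,j}\bar\theta_t(j)\Big(g_j(x_j^t)+\frac{\Gamma_j}2\|x_j^t\|^2\Big)+\sum_{t,k}\theta_t(k)F_k(x^t)+\frac12\|A\bar x-f\|^2+\frac{N^2}2\sum_j\Gamma_j\sigma_j^2.$$

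We measure the local slope of the regulariser by

$$\alpha_j(x):=\max_{k\in\mathcal N(j)}\ \min\{\|p\|\mid p\in\partial F_k(x)\}.$$

**Lemma 3.1.** *For all $x$ and $\mathbf x$,*

$$\min\mathbf P\le P(x)+\sum_j\frac{\Gamma_j-\gamma_j}2\|x_j\|^2\quad\text{and}\quad P(\bar x)\le\mathbf P(\mathbf x)+\frac C{\ell^2N^2}\sum_j\frac{\alpha_j(\bar x)^2}{\Gamma_j}.$$

*Proof.* The first estimate follows by taking all copies equal to $x$.

For the second, Jensen's inequality and $\Gamma_j\ge\gamma_j$ show that the first sum in $\mathbf P$ is at least $\sum_jG_j(\bar x_j)$. Let $p^k\in\partial F_k(\bar x)$ have least norm. Since $\sum_t\bar\theta_t(j)(x_j^t-\bar x_j)=0$, we have

$$\begin{aligned}\sum_t\theta_t(k)F_k(x^t)-F_k(\bar x)&\ge\sum_{j\in\mathcal N(k)}\Big\langle p_j^k,\ \sum_t\big(\theta_t(k)-\bar\theta_t(j)\big)(x_j^t-\bar x_j)\Big\rangle\\&\ge-\frac C\ell\sum_{j\in\mathcal N(k)}\alpha_j(\bar x)\sigma_j.\end{aligned}$$

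The last step uses (3.1) and the bounded overlap of the tiles. Summing over $k$, we obtain

$$P(\bar x)-\mathbf P(\mathbf x)\le\sum_j\Big(\frac C\ell\alpha_j(\bar x)\sigma_j-\frac{N^2}2\Gamma_j\sigma_j^2\Big).$$

Maximisation over each $\sigma_j$ finishes the proof. □

### 3.4. Reduction to the general method

Let $z_t$ consist of $x^t$ and of a separate auxiliary vector $\tau$ for each function $g_j$ or $F_k$ that has positive weight in tile $t$. Let $Z_t$ impose the constraints of all these representations, and let $b_t$ be the *unweighted* sum of their barriers. Then $Z_t$ is compact, $0\in\operatorname{int}Z_t$, $\nabla b_t(0)=0$, and we may take $\nu=C\ell_0^2$.

We form $c$ by adding the linear objectives of the representations with the weights $\bar\theta_t(j)$ and $\theta_t(k)$. We define $\xi=Sz$, $K$ and $h$ by

$$\xi_{t,j}:=\sqrt{\Gamma_j\bar\theta_t(j)}\,x_j^t,\qquad K\xi:=\Big(A\bar x,\ \big(N\sqrt{\Gamma_j\bar\theta_t(j)}\,(x_j^t-\bar x_j)\big)_{t,j}\Big),\qquad h:=(f,0).$$

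Up to an additive constant, $\mathbf P(\mathbf x)$ is then the minimum of $J(z)$ over the auxiliary variables. By (C-$\Gamma$),

$$\|K\xi\|^2\le N^2\sum_j\Gamma_j(\|\bar x_j\|^2+\sigma_j^2)=N^2\|\xi\|^2,$$

so $\|K\|\le N$. The component of $S^*K^*h$ at $x_j^t$ is $\bar\theta_t(j)(A^*f)_j$, so we may take $B_0=CB^2\ell_0^2$.

All the assumptions of Theorem 2.1 therefore hold. Apart from the Newton steps, an iteration costs $O(n)$ operations and one application each of $A$ and $A^*$.

## 4. Work bounds and convergence rates

We fix $\omega\in[5/2,3]$ and a method for multiplying $s\times s$ matrices in $O(s^\omega)$ operations. The classical method has $\omega=3$, while $\omega=5/2$ is admissible by [28]. Inversion has the same order of cost [29].

### 4.1. Estimates for the Newton systems

Consider one tile, contained in a square of side $D=2^T=O(\ell_0)$ with $T\ge1$. We group the barriers of $g_j$ and $F_j$ by their pixel $j$. The Hessian of $b_t$ then splits as $H=\sum_jH_j$. Each $H_j$ is the positive definite Hessian of a self-concordant barrier in $O(1)$ variables located near $j$. The matrix $Q_t$ is diagonal, and we assign its entries for $x_j^t$ to the pixel $j$.

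Our Newton matrices thus have the form $\sum_jY_j$, where $Y_j$ is positive definite on the variables of $H_j$. They can be treated by nested dissection [30].

**Lemma 4.1.** *Such a matrix can be factorised in $O(D^\omega)$ operations, so that a linear solve costs $O(D^2T)$. If $k$ of the $Y_j$ are replaced by other positive definite matrices, the factorisation can be updated in $O(D^2\min\{k,D\}^{\omega-2})$ operations.*

The idea of passing low-rank changes up the dissection tree is from [16]. We give a proof for our setting in Appendix A. We combine it with the dyadic schedule for delayed Hessian updates used in robust interior-point methods [31, 32], measuring time by the length of the Newton steps.

**Lemma 4.2.** *The matrices $W$ can be chosen to satisfy* (C-W) *with the following cost. If a tile makes $k_t$ Newton steps of total length $\Lambda_t$ during $I$ iterations of Algorithm 2, the work on that tile is*

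$$O\big(k_tD^2T+\Lambda_tD^{\omega-1/2}T^2+(1+\eta I)D^\omega\big).$$

*Proof.* We store earlier values $\widetilde H_j$ and $\tilde\mu$ of $H_j$ and of the current barrier parameter $\mu$. We take $W:=(\tilde\mu/\mu)\sum_j\widetilde H_j$. It then suffices to keep $\tilde\mu\sum_j\widetilde H_j+Q_t$ factorised.

Whenever $\tilde\mu>(1+\lambda)\mu$, we reset $\tilde\mu:=\mu$ and factorise afresh. Including the initial factorisation, this happens $O(1+\eta I)$ times.

We divide the Newton steps into *rounds*, closing a round as soon as its length reaches $\lambda$. Each round has length less than $2\lambda$, and at most $\Lambda_t/\lambda$ rounds are closed. The *motion* of pixel $j$ over a set of steps is the sum of $\|d\|_{H_j(z)}$ over these steps. When round $i$ closes, we do the following for each $e\in\{0,\dots,T\}$ such that $2^e$ divides $i$:

- if $e<T$, we refresh every $\widetilde H_j$ whose motion over the last $2^e$ rounds is at least $\lambda/T$;
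- if $e=T$, we refresh all $\widetilde H_j$.

We first verify (C-W). Consider the rounds closed since the last refresh of $\widetilde H_j$. Their indices form an interval that contains no multiple of $2^T$. It is a disjoint union of at most $2T$ intervals of the form $(2^e(k-1),2^ek]$ with $e<T$. On each of these the motion of $j$ is below $\lambda/T$, and in the open round it is below $\lambda$. The total motion is thus below $3\lambda$. Repeated use of (2.2) gives

$$(1-3\lambda)^2H_j\le\widetilde H_j\le(1-3\lambda)^{-2}H_j.$$

Together with $1\le\tilde\mu/\mu\le1+\lambda$, this implies (C-W).

We next count the work. By Minkowski's inequality, the vector of motions over $2^e$ rounds has Euclidean norm at most $2^{e+1}\lambda$. A refresh at level $e$ therefore involves $k\le4^{e+1}T^2$ pixels. This also holds for $e=T$. As $\min\{k,D\}^{\omega-2}\le k^{1/2}D^{\omega-5/2}$, Lemma 4.1 bounds the cost of the refresh by $O(2^eTD^{\omega-1/2})$.

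Such a refresh occurs once in $2^e$ rounds. Summing over $e$ gives the second term of the claim. The solves, the barrier evaluations and the bookkeeping give the first. □

### 4.2. The general estimate

Given $N\ge2$, we take

$$\ell:=N^{1/(\omega-3/2)}\le N\quad\text{and}\quad M:=\ell N.$$

Thus $M=N^2$ for $\omega=5/2$, and $M=N^{5/3}$ for $\omega=3$. We run Algorithm 2 on the problem of Section 3.4, with the matrices $W$ of Lemma 4.2. The output $x^N$ is the mean $\bar x$ of the final copies.

**Theorem 4.1.** *Suppose* (S-GF), *Assumption 3.1 and* (C-$\Gamma$) *hold. Let $\varepsilon\in(0,1)$ and $\mathcal L:=\log(BN/\varepsilon)$. Using*

$$O(nN\mathcal L\log^2N)\ \text{ operations}\quad\text{and}\quad O(N\mathcal L)\ \text{ applications of }A\text{ and }A^*,$$

*the method finds $x^N$ such that for every $x$,*

$$P(x^N)\le P(x)+\sum_j\Big(\frac{\Gamma_j-\gamma_j}2\|x_j\|^2+\frac{C\alpha_j(x^N)^2}{\Gamma_jM^2}\Big)+n\varepsilon. \tag{4.1}$$

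*Proof.* Since $\nu=C\ell_0^2$ and $\ell_0\le2N$, (2.10) gives $1/\eta=O(N)$ and $\mu_0=O(B^2N^2)$. Moreover $m\nu=O(n)$. By Theorem 2.1 and Remark 2.1, we can choose $I$ with $\eta I=O(\mathcal L)$ so that $J(z^I)\le\min J+n\varepsilon$. The final copies then satisfy $\mathbf P(\mathbf x)\le\min\mathbf P+n\varepsilon$. Lemma 3.1 gives (4.1).

Theorem 2.1 also gives $\sum_tk_t=O(mN\mathcal L)$ and $\sum_t\Lambda_t=O(m\ell_0\mathcal L)$. We sum the estimate of Lemma 4.2 over the tiles, using $mD^2=O(n)$ and $T=O(\log N)$. The work is

$$O\big(n\mathcal L\,(N\log N+\ell^{\omega-3/2}\log^2N+\ell^{\omega-2})\big).$$

As $\ell^{\omega-3/2}=N$, the claim follows. □

### 4.3. Partial strong convexity

Let $\hat x$ minimise $P$. The next estimate is a pixelwise mixed rate with $M$ in place of the iteration count.

**Corollary 4.1.** *Suppose* (S-GF) *and Assumption 3.1 hold, each $F_j$ is $\alpha$-Lipschitz, and $\|A\|\le1$. With $O(nN\log^2N\log(BN))$ operations and $O(N\log(BN))$ applications of $A$ and $A^*$, we obtain*

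$$\begin{aligned}&\sum_j\frac{\gamma_j}2\|x_j^N-\hat x_j\|^2+\frac12\|A(x^N-\hat x)\|^2\ \le\ P(x^N)-P(\hat x)\\&\qquad\le\frac1{M^2}\Big(n+\sum_{j:\,\gamma_j\ge1/M}\frac{C\alpha^2}{\gamma_j}\Big)+\frac1M\sum_{j:\,\gamma_j<1/M}\big(C\alpha^2+\|\hat x_j\|^2\big).\end{aligned}$$

*For $\omega=5/2$, this is the rate $O(1/N^4)+O(1/N^2)$.*

*Proof.* The first inequality follows from the optimality of $\hat x$ and the convexity of the $g_j$ and $F_j$. For the second, take $\Gamma_j:=\max\{\gamma_j,1/M\}$ and $\varepsilon:=M^{-2}$ in Theorem 4.1. The condition (C-$\Gamma$) holds because $M\le N^2$. □

### 4.4. Strong convexity and smoothness

With a smooth regulariser, restarting gives a work bound that involves the fourth root of the condition number.

**Corollary 4.2.** *Suppose* (S-GF) *and Assumption 3.1 hold, $A=0$, and $\gamma_j\ge\gamma>0$ for all $j$. Suppose also that each $F_j$ is $\alpha$-Lipschitz with an $L_F$-Lipschitz gradient. Let $\varkappa:=2+L_F/\gamma$ and $\varepsilon\in(0,1)$. For $\omega=5/2$, the error $n\varepsilon$ can be reached in*

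$$O\Big(n\varkappa^{1/4}\log^2\varkappa\ \log^2\frac{(B+\alpha)\varkappa}\varepsilon\Big)$$

*operations. For $\omega=3$, the same holds with $\varkappa^{3/10}$ in place of $\varkappa^{1/4}$.*

*Proof.* Write $\mathcal G(x):=P(x)-P(\hat x)$. The optimality of $\hat x$ and the smoothness of the $F_k$ give

$$\mathcal G(x)\ge\sum_k\big(F_k(x)-F_k(\hat x)-\langle\nabla F_k(\hat x),x-\hat x\rangle\big)\ge\frac1{2L_F}\sum_k\|\nabla F_k(x)-\nabla F_k(\hat x)\|^2.$$

Given $x^0\in\operatorname{dom}P$, subtract $\langle\nabla F_k(x^0),\cdot\rangle$ from each $F_k$, and add these linear terms to the $g_j$. This leaves $P$ unchanged and increases $B$ by at most $C\alpha$. For the new splitting,

$$\sum_j\alpha_j(x^N)^2\le C\sum_k\|\nabla F_k(x^N)-\nabla F_k(x^0)\|^2\le CL_F\big(\mathcal G(x^N)+\mathcal G(x^0)\big).$$

Theorem 4.1, with $\Gamma_j=\gamma_j$ and the tolerance $\varepsilon/4$, now yields

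$$\mathcal G(x^N)\le\frac{C\varkappa}{M^2}\big(\mathcal G(x^N)+\mathcal G(x^0)\big)+\frac{n\varepsilon}4.$$

Take the least integer $N\ge2$ with $M^2\ge3C\varkappa$. Then $\mathcal G(x^N)\le\mathcal G(x^0)/2+3n\varepsilon/8$. We start from $x^0=0$, where $\mathcal G(0)\le CnB^2$, and repeat, always modifying the original splitting. After $O(\log(B/\varepsilon))$ repetitions the error is at most $n\varepsilon$. Finally, $N=O(\varkappa^{1/4})$ for $\omega=5/2$, and $N=O(\varkappa^{3/10})$ for $\omega=3$. □

## 5. Image processing problems

We write $\nabla$ for the forward-difference gradient and $\mathcal E$ for the symmetrised finite-difference gradient. All pixelwise norms are Euclidean. In Sections 5.1 and 5.2 we take $\omega=5/2$. The constants there may depend on the regularisation parameters and on the bounds for the data, but not on $n$.

### 5.1. TGV² denoising

Here $x=(v,w)$ and

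$$P(v,w)=\frac12\|v-f\|^2+\alpha\sum_j\|(\nabla v-w)_j\|+\beta\sum_j\|(\mathcal Ew)_j\|. \tag{5.1}$$

By Lemma B.1, the minimisers satisfy $\|\hat x_j\|\le R$ with $R$ independent of $n$. We take for $g_j$ the indicator function of this ball, and set $\gamma_j=0$ and $A(v,w)=v$. Corollary 4.1 gives

$$\frac1{2n}\|v^N-\hat v\|^2\le\frac{P(x^N)-P(\hat x)}n=O(1/N^2)$$

with $O(N\log^3N)$ operations per pixel. In terms of work, this is the accelerated rate sought in [4, 6]. It holds for the whole objective as well as for the strongly convex block.

### 5.2. TV denoising, deblurring and undimming

Now $F_j(x)=\alpha\|(\nabla x)_j\|$.

For *denoising*, the optimality conditions give $|\hat x_j|\le R:=\|f\|_\infty+4\alpha$. We take $A=0$, $\gamma_j=1$, and $g_j(x_j)=-f_jx_j$ on $[-R,R]$. Corollary 4.1 gives the error $O(1/N^4)$ per pixel. Corollary 4.2 applies to the Huber version.

For *deblurring* with grey values restricted to $[-R,R]$, we take $\gamma_j=0$ and let $A$ be the blur, normalised so that $\|A\|\le1$. The error per pixel is $O(1/N^2)$, using $O(N\log N)$ applications of $A$ and $A^*$. Nothing here requires $A$ to be a convolution.

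For *undimming*, the data term is $\frac12\sum_j(f_j-a_jx_j)^2$, again on $[-R,R]$, so $\gamma_j=a_j^2$. The error per pixel is $O(1/N^2)$ for every bounded mask, including inpainting masks.

The rate improves when few pixels are dark. Suppose $\#\{j\mid\gamma_j\le s\}\le Cns^p$ for all $s\ge1/M$ and some $p\in(0,1)$. Then

$$\sum_j\min\Big\{\frac1M,\frac1{\gamma_jM^2}\Big\}=\int_{1/M}^\infty\frac{\#\{j\mid\gamma_j\le s\}}{s^2M^2}\,ds\le\frac{Cn}{(1-p)M^{1+p}},$$

so the error per pixel is $O(1/N^{2+2p})$.

### 5.3. Lower bounds for stencil methods

We say that a denoising method has *radius* $N$ if its output at pixel $j$ depends on $f$ only through the pixels within distance $N$ of $j$. The method may use unlimited computation, and randomness independent of $f$.

For denoising, $N$ iterations of the methods of [3, 4, 6] have radius $O(N)$, whether they start from $0$ or from $f$. This remains true for any pixelwise step lengths and sampling rules that are fixed in advance or adapted from neighbouring pixels.

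**Theorem 5.1.** *Let $N\ge1$ be an integer and $L_0:=2N+1$. Suppose that $2L_0$ divides $n_1$, and use periodic differences. For every method of radius $N$, with output $v$, the following hold.*

*(i) For* (5.1) *with $\beta\ge\alpha>0$, some $f$ with $\|f\|_\infty\le5\alpha$ has $\mathbb E\|v-\hat v\|^2\ge n\alpha^2/(4L_0)$.*

*(ii) For TV denoising, some $f$ with $\|f\|_\infty\le\alpha$ has $\mathbb E\|v-\hat v\|^2\ge n\alpha^2/(8L_0^2)$.*

*Proof.* By scaling, we may take $\alpha=1$. We use images that are constant in the second coordinate, and set to zero all vector and tensor components that involve this coordinate. It then suffices to verify the one-dimensional optimality conditions. In one dimension, $(\nabla v)_j=v_{j+1}-v_j$ and $(\nabla^*p)_j=p_{j-1}-p_j$. Let $e^0$ and $e^1$ be the indicator sequences of $j\equiv0$ and $j\equiv L_0$ modulo $2L_0$.

(i) For constant $w$, the pair $(v,w)$ is optimal if there is a sequence $p$ with

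$$f=v+\nabla^*p,\qquad p_j\in\partial|\cdot|\big((\nabla v-w)_j\big),\qquad p=\mathcal E^*q\ \text{ for some }\|q\|_\infty\le\beta. \tag{5.2}$$

The last condition holds if $p$ sums to zero and its partial sums lie in an interval of length $2\beta$.

Set $p_j^0:=0$ if $L_0$ divides $j$. Set $p_j^0:=(-1)^k$ if $j\equiv k\pmod{L_0}$ with $1\le k<L_0$. As $L_0$ is odd, there is an $L_0$-periodic sequence $v^0$ with values in $\{0,-2\}$ and $\nabla v^0=2p^0$. Define

$$v^\pm:=v^0\pm\tfrac12\nabla^*(e^0+e^1),\qquad w^\pm:\equiv\pm1,\qquad p^\pm:=p^0\pm\tfrac12(e^0-e^1),$$

and

$$f^\pm:=v^\pm+\nabla^*p^\pm=v^0+\nabla^*p^0\pm\nabla^*e^0.$$

Then $\|f^\pm\|_\infty\le5$. We check (5.2).

- If $L_0$ divides $j$, then $(\nabla v^\pm-w^\pm)_j=0$ and $|p_j^\pm|=1/2$.
- For every other $j$, the number $(\nabla v^\pm-w^\pm)_j$ is within $3/2$ of $2p_j^0$. Its sign is therefore $p_j^0=p_j^\pm$.
- The sequence $p^\pm$ sums to zero, and its partial sums lie in an interval of length $3/2$.

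Hence $(v^\pm,w^\pm)$ is optimal for the data $f^\pm$. The optimal $v$ is unique by strict convexity.

The data $f^+$ and $f^-$ differ only on the columns $0$ and $1$ modulo $2L_0$. The method therefore gives the same output for both on the columns $L_0$ and $L_0+1$ modulo $2L_0$. These columns contain $n/L_0$ pixels, at each of which $|v^+-v^-|=1$. At each such pixel, the two squared errors sum to at least $1/2$. One of the two images thus satisfies (i).

(ii) Take $f^\pm:=\pm e^0$. The solutions are the constants $v^\pm=\pm1/(2L_0)$. Indeed, $f^\pm-v^\pm$ sums to zero and its partial sums lie in an interval of length at most one, so it equals $\nabla^*p$ with $\|p\|_\infty\le1$.

Half of the pixels are further than $N$ from the support of $f^\pm$. At each of them, the two squared errors sum to at least $1/(2L_0^2)$. This proves (ii). □

Thus the $O(1/N)$ term in [4, 6] is sharp for TGV denoising, even on the strongly convex block, among bounds that are uniform in the image size. Algorithm 2 escapes Theorem 5.1 because each Newton step carries information across a whole tile.

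## Conclusions

The proximal steps of the PDHGM can be followed with two Newton steps per block and iteration on average. On planar grids this squares the classical rates, with or without strong convexity, and passes the limits that apply to all stencil methods.

The results are operation counts in exact arithmetic. The constants are conservative, and we have not tested the method numerically. We leave open whether the exponents $2$ and $4$ can be reached with classical matrix multiplication. We also leave open the three-dimensional case, where the larger separators cancel the gain in our argument.

## A. Proof of the factorisation estimate

*Proof of Lemma 4.1.* Divide the square recursively into four, down to single pixels. For a square $\mathcal R$ of side $s$ in this tree, let $\partial\mathcal R$ be the set of variables that occur both in some $Y_j$ with $j\in\mathcal R$ and in some $Y_j$ with $j\notin\mathcal R$. By locality, $\#\partial\mathcal R=O(s)$. This remains true if the tile wraps around the torus.

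Let $\Sigma_{\mathcal R}$ be the Schur complement of $\sum_{j\in\mathcal R}Y_j$ onto $\partial\mathcal R$. For a single pixel $j$, set $\Phi:=Y_j$. Otherwise let $\Phi$ be the sum of the Schur complements of the children of $\mathcal R$, acting on the union of their boundaries. Then $\Phi$ is positive definite of order $O(s)$. Using the index $2$ for $\partial\mathcal R$ and the index $1$ for the other variables of $\Phi$, we have

$$\Sigma_{\mathcal R}=\Phi_{22}-\Phi_{21}\Phi_{11}^{-1}\Phi_{12}.$$

We store $\Phi$, $\Phi_{11}^{-1}$ and $\Sigma_{\mathcal R}$. Computing them costs $O(s^\omega)$ per square, and hence $O(D^\omega)$ in total. A linear solve consists of block elimination up the tree and substitution down it. This costs $O(s^2)$ per square, and $O(D^2T)$ in total.

Suppose now that $\Phi$ changes by $UV^*$, where $U$ and $V$ have $k'$ columns. The matrix $X:=\mathrm{Id}+V_1^*\Phi_{11}^{-1}U_1$ is invertible, because the new $\Phi_{11}$ is positive definite. By the Woodbury identity, $\Phi_{11}^{-1}$ changes by $-\Phi_{11}^{-1}U_1X^{-1}V_1^*\Phi_{11}^{-1}$, and $\Sigma_{\mathcal R}$ changes by

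$$(U_2-\Phi_{21}\Phi_{11}^{-1}U_1)\,X^{-1}\,(V_2^*-V_1^*\Phi_{11}^{-1}\Phi_{12}).$$

This is again a product of factors with $k'$ columns, which we pass to the parent.

If $k'$ is at most the order of $\Phi$, we evaluate these formulas using $k'\times k'$ blocks, at the cost $O(s^2k'^{\,\omega-2})$. Otherwise we recompute the stored matrices, and pass on the change of $\Sigma_{\mathcal R}$ times the identity. This has fewer than $k'$ columns.

If $\mathcal R$ contains $k_{\mathcal R}$ modified pixels, induction shows that $k'\le Ck_{\mathcal R}$. The work at $\mathcal R$ is therefore $O(s^2\min\{k_{\mathcal R},s\}^{\omega-2})$. At depth $i$ there are $4^i$ squares of side $D/2^i$. By concavity, their total work is at most

$$CD^2\min\{k/4^i,\ D/2^i\}^{\omega-2}\le C\,2^{-i(\omega-2)}D^2\min\{k,D\}^{\omega-2}.$$

Summation over $i$ finishes the proof. □

## B. A uniform bound

**Lemma B.1.** *Every minimiser of* (5.1) *satisfies $\|(\hat v_j,\hat w_j)\|\le R$ for all $j$, where $R$ depends only on $\alpha$, $\beta$ and $\|f\|_\infty$.*

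*Proof.* Optimality gives $\hat v=f-\nabla^*p$ with $\|p_j\|\le\alpha$. Hence $\|\hat v\|_\infty\le\|f\|_\infty+4\alpha$.

Fix a pixel $j_0$ and $a\in(0,1]$. Put $\chi_j:=e^{-a\operatorname{dist}(j,j_0)}$ and $w_j:=(1-\chi_j)\hat w_j$. By convexity and the triangle inequality,

$$\|(\nabla\hat v-w)_j\|\le\|(\nabla\hat v-\hat w)_j\|+\chi_j\big(2\|(\nabla\hat v)_j\|-\|\hat w_j\|\big).$$

Since $|\chi_k-\chi_j|\le Ca\chi_k$ for neighbouring pixels, also

$$\|(\mathcal Ew)_j\|\le\|(\mathcal E\hat w)_j\|+Ca\sum_{k\in\mathcal N(j)}\chi_k\|\hat w_k\|.$$

The inequality $P(\hat v,\hat w)\le P(\hat v,w)$ now gives

$$(\alpha-C\beta a)\sum_j\chi_j\|\hat w_j\|\le2\alpha\sum_j\chi_j\|(\nabla\hat v)_j\|.$$

Take $a:=\min\{1,\alpha/(2C\beta)\}$. As $\sum_j\chi_j\le Ca^{-2}$, we conclude that $\|\hat w_{j_0}\|\le Ca^{-2}\|\hat v\|_\infty$. □
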